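# EXACT COVERAGE THRESHOLDS FOR PESSIMISTIC FOLLOWER RESPONSES IN STACKELBERG REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Stackelberg leader can hedge by tilting the follower's nominal response with the factor $\exp(-\alpha Q_L)$, where $Q_L$ is the leader's nominal action value. The follower never plays the tilted response, so its consequences must be inferred from nominal trajectories. We ask how much pessimism such data can support. The answer is governed by $\ell=\alpha R$, where $R$ is the range of the leader's return. For every $p\in(1,2]$, we find the exact threshold $\ell_p$ below which the occupancy ratio has a $p$-th moment bounded uniformly over games and horizons. The minimax error of evaluating the pessimistic response from $n$ nominal episodes is then $n^{-1/\kappa(\ell)+o(1)}$. The exponent $\kappa(\ell)$ equals $2$ up to a critical value $\ell_2\in(2,2.85)$, exceeds $2$ beyond it, and grows as $\ell-\sqrt{2\ell}+O(1)$. Ordinary importance sampling attains this exponent. So does the empirical tabular model when the dynamics, the follower and $Q_L$ are all unknown. No coverage assumption is used.

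## 1 INTRODUCTION

Bilevel reinforcement learning trains a leader against the entropy-regularized best response of a follower (Kudo et al., 2026). A slightly suboptimal follower can be much worse for the leader (Gan et al., 2025). Anonymous (2026) therefore evaluate the leader against a *locally pessimistic response*, which reweights the nominal response by $\exp(-\alpha Q_L)$. Their data come from the nominal follower, and their hypergradient corrects for this with an action ratio $w$ and a state-occupancy ratio $\zeta$. Their experiments clip $w$ and compute $\zeta$ from the known model. The size of $\zeta$ is not analyzed.

This leaves a basic question: **can the pessimistic follower lead the game to places that nominal data never reach?** For a general change of policy it can, because bounded action ratios compound exponentially along a trajectory. The pessimistic response has extra structure. It is tilted by the value of the same policy that generates the data, and that value is a bounded martingale. Repeated tilting needs repeated fluctuations of the martingale, and these eventually drive it to an end of its range.

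We quantify this effect exactly. We determine when the importance ratios have bounded moments, in terms of the first zero of a scalar differential equation. We then show that the pessimistic trajectory law is a Hölder function of the nominal law, with constants independent of the game, which removes the need for a known model or critic. Finally, we prove a matching lower bound. Evaluation to accuracy $\varepsilon R$ costs order $\varepsilon^{-2}$ episodes under mild pessimism, and the exponent of $1/\varepsilon$ grows once $\alpha R$ passes a universal constant.

## 2 RELATED WORK

**Off-policy evaluation of tilted policies.** Trajectory importance sampling (Precup et al., 2000) can have variance exponential in the horizon, which motivates the use of occupancy ratios (Liu et al., 2018). Kennedy (2019) and Kallus & Uehara (2020) study targets that tilt the behavior policy by a prescribed function. The polynomial-horizon bounds of the latter assume a bounded occupancy ratio. Our tilt depends on the data-generating law, and the ratio bound is a conclusion. Up to the sign of the reward, this tilt is also one step of softmax natural policy gradient (Agarwal et al., 2021).

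**Coverage of KL-regularized optima.** The closest result is Theorem 8 of Liu (2026), which shows that a reference policy covers the globally optimal KL-regularized policy. In our notation, its proof bounds the moment of order $1+1/(6\ell)$ of the likelihood ratio of geometrically stopped paths. That paper also shows that the ratio itself can be unbounded. The observation that a value-based tilt supplies its own coverage thus appears there, for a different policy.

**Martingale inequalities.** Stochastic exponentials of BMO martingales, under a condition on their jumps, have a bounded moment of some order above one (Doléans-Dade & Meyer, 1979; Kazamaki, 1994). Such bounds improve themselves (Gehring, 1973). We use the Bellman-function method of Burkholder (1984), which also gives sharp reverse Hölder inequalities for Muckenhoupt weights (Vasyunin, 2004) and sharp exponential bounds for transforms of bounded martingales (Stolyarov et al., 2023). Our weights are normalized at every step, which leads to a different, nonlocal extremal problem.

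**Relation to the present work.** The existence of some bounded moment is to be expected from this literature. **The contributions here are the exact threshold, the stability of the tilt under an unknown model, and the minimax exponent.** The method also gives the exact moment threshold for the policy studied by Liu (2026), in closed form (Proposition 5.2).

## 3 PROBLEM FORMULATION

### 3.1 Two-Player Stackelberg Markov Games

The sets $\mathcal S,\mathcal A_L,\mathcal A_F$ are finite, and $s_0\sim\rho_0$. In each step the leader draws $a_t\sim\pi_L(\cdot\mid s_t)$, the follower draws $b_t\sim\pi_F(\cdot\mid s_t,a_t)$, and $s_{t+1}\sim P(\cdot\mid s_t,a_t,b_t)$. We fix $\pi_L$. The leader's return is $J_L(\pi_L,\pi_F)=\mathbb E\sum_t\gamma^tr_L(s_t,a_t,b_t)$, with $\gamma<1$. To separate the scale of the return from the horizon, in the spirit of Jiang & Agarwal (2018), we write the reward range as
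$$0\le r_L\le(1-\gamma)R .$$

### 3.2 Nominal and Pessimistic Follower Responses

The nominal response $\pi_F^*\propto\exp(Q_F^*/\lambda)$ maximizes the follower's discounted reward $r_F$ plus $\lambda$ times its entropy. Let $Q_L$ be the leader's action value under $(\pi_L,\pi_F^*)$. For $\alpha>0$, the pessimistic response of Anonymous (2026) is
$$\pi_F^\alpha(b\mid s,a)\propto\pi_F^*(b\mid s,a)\,e^{-\alpha Q_L(s,a,b)} .$$
As in that paper, let $v=\pi_L\pi_F^*$ and $\beta=\pi_L\pi_F^\alpha$, with normalized discounted state occupancies $d^v$ and $d^\beta$. Put
$$w=\pi_F^\alpha/\pi_F^*,\qquad\zeta=d^\beta/d^v,\qquad J^\alpha=J_L(\pi_L,\pi_F^\alpha),\qquad\ell=\alpha R .$$
Our upper bounds on moments and values hold with any follower policy in place of $\pi_F^*$.

### 3.3 Estimation Objective

An *episode* is a trajectory stopped after each step with probability $1-\gamma$. Let $T$ be its last time, and let $\mathbb P$ and $\mathbb P^\alpha$ be its laws under $v$ and $\beta$. Unmarked expectations are nominal. Define
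$$G=\frac{r_L(s_T,a_T,b_T)}{1-\gamma}\in[0,R],\qquad W=\frac{d\mathbb P^\alpha}{d\mathbb P}=\prod_{t=0}^Tw(s_t,a_t,b_t).$$
The last triple has law $d^vv$ under $\mathbb P$ and $d^\beta\beta$ under $\mathbb P^\alpha$. Hence
$$J^\alpha=\mathbb E[WG],\qquad\zeta w=\mathbb E[W\mid s_T,a_T,b_T].\tag{1}$$
The task is to estimate $J^\alpha$ from $n$ independent nominal episodes.

## 4 PROPOSED APPROACH

Let $X_t$ be the nominal conditional expectation of $\alpha G$ given the history, and let $W_t$ be the weight accumulated so far. We look for a function $u$ that makes $W_t^pu(X_t)$ a supermartingale in every game. The threshold turns out to be the length of the longest interval on which such a function can stay positive.

### 4.1 Coverage under the Modified Follower Response

For $1<p\le2$ and $d\ne0$, define
$$A(d)=1+p(e^d-1),\qquad D(d)=e^{pd}-A(d)>0,\qquad m_p(d)=\frac{d(e^{pd}-1)}{D(d)} .$$
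For $p<2$, let $d_p$ be the smallest minimizer of $m_p$ on $(0,\infty)$, which exists by Lemma A.2. Put $x_p=m_p(d_p)$ and $z_p=x_p-d_p$. Define $u_p(x)=x$ on $[0,x_p]$, and continue it by
$$u_p'(x)=\min_{0\le z\le z_p}\frac{A(x-z)\,u_p(x)-z\,e^{p(x-z)}}{x-z},\qquad x\ge x_p.\tag{2}$$
Let $\ell_p$ be the first positive zero of $u_p$, and let $\ell_2=\inf_{1<p<2}\ell_p$.

**Theorem 4.1** (Exact coverage threshold)**.** *Let $1<p\le2$. If $\ell<\ell_p$, every game satisfies*
$$\boxed{\ \mathbb E_{d^v,v}\big[(\zeta w)^p\big]\le\mathbb E[W^p]\le\frac1{1-\ell/\ell_p}\ }$$
*If $\ell\ge\ell_p$, both moments are unbounded over games with one leader action and two follower actions.*

The proof is in Appendices A.1–A.4. The occupancy ratio and the trajectory ratio have the same threshold, so passing to $\zeta$ gains no integrability in the worst case.

Define the *coverage exponent*
$$\kappa(\ell)=\inf\{k>2:\ \ell<\ell_{k/(k-1)}\}.$$

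**Proposition 4.2** (Shape of the threshold)**.** *The map $p\mapsto\ell_p$ is strictly decreasing, and $2<\ell_2<2.85$. We have $\kappa(\ell)=2$ exactly when $\ell\le\ell_2$. Moreover,*
$$\boxed{\ \kappa(\ell)\le\max\{2,\ell\},\qquad\kappa(\ell)=\ell-\sqrt{2\ell}+O(1)\quad(\ell\to\infty)\ }$$

See Appendices A.3 and A.5. A coarse numerical integration suggests $\ell_2\approx2.75$. No proof uses this figure.

Call $k$ *admissible* if $k>\kappa(\ell)$, or if $k=2$ and $\ell<\ell_2$. In the rest of this section, the positive constants $C$ and $c$ depend only on $\ell$ and $k$.

### 4.2 Off-Policy Estimation

Suppose first that $w$ is known. If $\pi_L$ is positive and continuously differentiable in its parameters, let $\psi$ be one coordinate of $\nabla_L\log\beta$. By Lemma A.2 of Anonymous (2026), $\psi$ is determined by the policies and by the nominal sensitivities $\nabla_LQ_F^*$ and $\nabla_LQ_L$.

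**Corollary 4.3** (Importance sampling)**.** *Let $k$ be admissible. The sample mean $\widehat J$ of $WG$ satisfies*
$$\boxed{\ \mathbb E|\widehat J-J^\alpha|\le CR\,n^{-1/k}\ }$$
*The sample mean of $WG\sum_{t\le T}\psi(s_t,a_t,b_t)$ is unbiased for the corresponding coordinate of the hypergradient $\nabla_LJ^\alpha$. Its expected absolute error is at most $CR\|\psi\|_\infty(1-\gamma)^{-1/2}n^{-1/k}$.*

Appendix B.1 contains the proof. Neither estimator uses $\zeta$, clipping, or a critic for the modified response.

### 4.3 Unknown Dynamics

When the game is unknown, so is the target policy. An error in the model changes $Q_L$ and hence the tilt at every step. The next result shows that these errors do not accumulate with the horizon. Write $h^2(\mathbb P,\mathbb P')=\frac12\sum_\omega(\sqrt{\mathbb P(\omega)}-\sqrt{\mathbb P'(\omega)})^2$.

**Theorem 4.4** (Stability of the pessimistic law)**.** *Let $k$ be admissible. Consider two games with the same spaces, $\gamma$ and $r_L$, and with nominal episode laws $\mathbb P$ and $\widehat{\mathbb P}$. Tilt each by its own $Q_L$. Then*
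$$\boxed{\ \mathrm{TV}(\mathbb P^\alpha,\widehat{\mathbb P}^\alpha)\le C\,h(\mathbb P,\widehat{\mathbb P})^{2/k}\ }$$

**Corollary 4.5** (Empirical model)**.** *Suppose $\pi_L,r_L,\gamma$ are known. Estimate $\rho_0,\pi_F^*,P$ by empirical frequencies, filling unvisited rows arbitrarily, and let $N_0$ be their total number of entries. Let $\widehat J^\alpha$ be the pessimistic value of the estimated game. For admissible $k$, with probability at least $1-\delta$,*
$$|\widehat J^\alpha-J^\alpha|\le CR\left(\frac{N_0\log\frac{8N_0n}{1-\gamma}+\log\frac1\delta}{n}\right)^{1/k}.$$

These are proved in Appendices B.2 and B.3.

### 4.4 Optimality

**Theorem 4.6** (Matching lower bound)**.** *Let $k=2$ or $2<k<\kappa(\ell)$. There is a discount $\gamma<1$, depending only on $\ell$ and $k$, with the following property. For every $n\ge2$ there are two games with at most $C\log n$ states, one leader action and two follower actions, which share their rewards, $\pi_F^*$, $Q_L$ and $\pi_F^\alpha$. Every estimator based on $n$ nominal trajectories satisfies, in one of the two games,*
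$$\boxed{\ \Pr\big(|\widehat J-J^\alpha|\ge cR\,n^{-1/k}\big)\ge3/8\ }$$

The construction is in Appendix B.4. With Corollary 4.3, it shows that the minimax error for known $w$ is $R\,n^{-1/\kappa(\ell)+o(1)}$, and is of exact order $R\,n^{-1/2}$ when $\ell<\ell_2$. The hard games have a fixed discount and logarithmically many states. The exponent in Corollary 4.5 therefore cannot be improved either, even at the price of factors polynomial in the horizon and in the size of the game.

**Scope of the guarantees.** The rates are worst-case over games with a given $\ell$, and a particular game may be much easier. With rewards in $[0,1]$ we have $\ell=\alpha/(1-\gamma)$, so the critical pessimism level is $\alpha=\ell_2(1-\gamma)$.

## 5 EXACT EXAMPLES

### 5.1 Tilts That Are Not Value-Based

The usual gambler's-ruin example shows why the form of the tilt matters. Let the follower walk on $\{0,\dots,m\}$, starting at $1$, with absorbing ends and nominal odds $e^{-\ell/2}$ of moving up. Multiplying the weight of the downward action by $e^{-\ell}$ reverses these odds. The top is reached with nominal probability at most $e^{-\ell(m-1)/2}$, and with tilted probability at least $1-e^{-\ell/2}$. The tilted walk lasts $O(m)$ steps on average. If the value at the top is unknown, even constant accuracy takes a number of samples exponential in the horizon.

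### 5.2 Weak and Strong Pessimism

**Proposition 5.1.** *If $\ell\le2$, every game satisfies $\mathbb E[(WG)^2]\le R\,J_L(\pi_L,\pi_F^*)$. For each $\ell>2$, some game violates this inequality.*

The proof is in Appendix C.1. The right side is the usual second-moment bound for on-policy sampling of $G$.

For strong pessimism, take $\ell=20$ and measure values in units of $1/\alpha$. At a state of value $19.92$, the nominal follower moves to value $12$ with probability $0.01$, and is otherwise absorbed at value $20$. From value $12$, the environment moves to a new state of value $19.92$ with probability $12/19.92$, and is otherwise absorbed at $0$. Lemma A.1 realizes these values in a game. The tilt raises the probability $0.01$ to about $0.968$. Four consecutive rounds have nominal probability about $1.3\times10^{-9}$ and pessimistic probability about $0.12$.

### 5.3 Comparison with the Global KL-Regularized Response

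The globally worst follower under a KL penalty of weight $1/\alpha$ plays $\pi_F\propto\pi_F^*e^{-\alpha\overline Q}$, where
$$\overline Q(s,a,b)=r_L(s,a,b)-\frac\gamma\alpha\,\mathbb E_{s',a'}\log\sum_{b'}\pi_F^*(b'\mid s',a')e^{-\alpha\overline Q(s',a',b')} .$$
With one leader action and the reward reversed, this is the regularized optimum studied by Liu (2026).

**Proposition 5.2.** *For this response, Theorem 4.1 holds for every $p>1$ with $\ell_p$ replaced by*
$$\boxed{\ \overline\ell_p=k-\frac1k+2\log k,\qquad k=\frac p{p-1}\ }$$

The proof is in Appendix C.2. The critical $k$ is $\ell-2\log\ell+o(1)$, whereas the moment used by Liu (2026) corresponds to $k=1+6\ell$. The global response keeps a bounded second moment slightly longer than the local one, since $\overline\ell_2=\frac32+2\log2>2.88$. For large $\ell$, the local response has the smaller exponent.

## 6 CONCLUSION

At fixed $\alpha R$, nominal data support the evaluation of a locally pessimistic follower at a polynomial rate, whatever the horizon. The rate is $n^{-1/2}$ below a universal critical value. Above it, the pessimistic follower can give substantial weight to nominally rare events, and every estimator is slower in the worst case.

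**Limitations.** We characterize $\ell_p$ by a differential equation and have no closed form for it. For $\ell\ge\ell_2$, the rate is determined only up to a factor $n^{o(1)}$. The dependence on $N_0$ is not claimed to be optimal. Corollary 4.3 assumes exact nominal values and sensitivities, and all results concern a fixed leader policy.

## AI USE STATEMENT

An AI system developed and wrote this paper. No code was run, and the proofs have not been machine-checked.

## A PROOFS AND TECHNICAL DERIVATIONS

### A.1 Formal Definitions

A *tree of range $\ell$* is a finite rooted probability tree with a payoff $X\in[0,\ell]$ at each leaf. Each internal node is marked *follower* or *neutral*. The *value* of a node is the conditional mean of $X$. At a follower node whose random child has value $Y$, the edge weight is $w=e^{-Y}/\mathbb Ee^{-Y}$. At a neutral node it is $1$. Let $W$ be the product of the weights from the root to the leaf. Adding a constant to all payoffs leaves $W$ unchanged.

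**From games to trees.** Unfold an episode into its tree of histories, with payoff $\alpha G$. Follower decisions are follower nodes, and all other draws, including the stopping coins, are neutral. The value just after $(s,a,b)$ is $\alpha Q_L(s,a,b)$. Replace each history that survives $N$ steps by a leaf with payoff $0$. As $N\to\infty$, the value of every fixed node converges, so the weight of every fixed episode converges to its true weight. By Fatou's lemma, moment bounds for trees hold for games.

**Lemma A.1** (From trees to games)**.** *For every $\gamma\in(0,1)$, a binary tree of range $\ell$ is realized by a game with one leader action and two follower actions. The states are the nodes, the leaves are absorbing, and the nominal and tilted transition probabilities are those of the tree.*

*Proof.* At a follower node, let action $b$ lead to child $b$, with leader reward $(1-\gamma)/\alpha$ times that child's value. Elsewhere, let both actions have the transition law of the node, with leader reward $(1-\gamma)/\alpha$ times the node's own value.

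Let $\mu$ be the follower policy that uses the tree's probabilities at follower nodes and is uniform elsewhere. We may assume $\mu>0$, since a node with one possible child can be marked neutral. Set $r_F=\lambda\log\mu$. The follower's soft Bellman equation is solved by state value zero, so $\pi_F^*=\mu$. The node values divided by $\alpha$ solve the leader's Bellman equation. Hence $\alpha Q_L$ at a follower node equals the value of the chosen child. ■

The construction also applies after merging nodes with identical subtrees. In a tree of depth $N$, a leaf has $\zeta w=W$, and its occupancy is at least $\gamma^N$ times its probability. Therefore
$$\mathbb E_{d^v,v}[(\zeta w)^p]\ge\gamma^N\,\mathbb E_{\rm tree}[W^p].\tag{3}$$

Call $B:[0,\ell]\to[0,\infty)$ *$p$-excessive* if it is concave, positive on $(0,\ell)$, and
$$\mathbb E[w^pB(Y)]\le B(\mathbb EY),\qquad w=e^{-Y}/\mathbb Ee^{-Y},\tag{4}$$
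for every two-valued $Y$ in $[0,\ell]$.

### A.2 The Extremal Function

**Lemma A.2** (Linear part)**.** *Let $1<p\le2$. Then $m_p\ge2/(p-1)$ on $(-\infty,0)$ and $m_p\ge p/(p-1)$ on $(0,\infty)$. For $p<2$, the minimizer $d_p$ exists and $z_p>0$. With $x_2:=2$,*
$$(x-d)e^{pd}\le A(d)x-d\qquad(0\le x\le x_p,\ d\in\mathbb R).\tag{5}$$

*Proof.* Let $f(t)=(p-1)t(1-e^{-pt})-2D(-t)$. Then $f(0)=0$, and for $t\ge0$,
$$e^{pt}f'(t)=p(p-1)\sum_{j\ge2}\big[p^{j-1}-2(p-1)^{j-1}\big]\frac{t^j}{j!}\ge0,$$
because $p\ge2(p-1)$. This proves the first bound. Next,
$$(p-1)d(e^{pd}-1)-pD(d)=(p-1)\sum_{j\ge2}\Big[jp^{j-1}-\sum_{i=2}^jp^i\Big]\frac{d^j}{j!}.$$
Each bracket is nonnegative, since $p^j\le2p^{j-1}$ and the other $j-2$ terms are at most $p^{j-1}$. This proves the second bound.

Near zero, $m_p(d)=\frac2{p-1}\big(1+\frac{p-2}6d+O(d^2)\big)$. Also $m_p(d)>d$ for $d>0$. So for $p<2$ the minimum over all $d\neq0$ is attained, the minimizers are positive and bounded away from zero, and $z_p>0$. For $d\neq0$, inequality (5) is a rearrangement of $x\le m_p(d)$. ■

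**Lemma A.3** (Verification)**.** *Let $1<p<2$ and $u=u_p$. Then $x_p<\ell_p<\infty$. On $[0,\ell_p]$, the function $u$ is $C^1$ and concave, and it satisfies (4) for every random variable $Y$ in that interval.*

*Proof.* The denominator in (2) is at least $d_p$. The right side is locally Lipschitz and grows at most linearly in $u$. So the solution exists for all $x\ge x_p$, and $u'$ is locally Lipschitz. Inequality (5) is an equality at $(x_p,d_p)$, so $u'(x_p)=1$ and $u$ is $C^1$. Define
$$\Phi(x,y)=e^{-px}\big[A(x-y)u(x)-(x-y)u'(x)\big].$$
We will prove
$$\Phi(x,y)\ge\Phi(y,y)=e^{-py}u(y)\qquad(x,y\in[0,\ell_p]).\tag{6}$$
By (2), this inequality holds whenever $x\ge x_p$ and $y\le z_p$.

*Step 1: a derivative identity.* Let $\chi(d)=(e^d-1)/d$, an increasing function, and let $c=p((p-1)u-u')$. Wherever $u''(x)$ exists, direct differentiation gives, with $d=x-y$,
$$e^{px}\partial_x\Phi(x,y)=d\,\big[pu'(x)-u''(x)-c(x)\chi(d)\big].$$
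For such an $x>x_p$, let $z$ attain the minimum in (2), and put $\delta=x-z$. The function $\Phi(\cdot,z)$ attains its minimum over $[x_p,\infty)$ at $x$, so its derivative vanishes there. Consequently
$$u''=pu'-c\,\chi(\delta),\qquad e^{px}\partial_x\Phi(x,y)=c(x)\,d\,\big[\chi(\delta)-\chi(d)\big].\tag{7}$$
When $c(x)>0$, it follows that $\partial_x\Phi\ge0$ for $z_p\le y\le x$, and $\partial_x\Phi\le0$ for $y\ge x$.

*Step 2: downward jumps.* Lemma A.2 gives $c(x_p)>0$. Let $[x_p,x^*)$ be the maximal interval on which $u>0$ and $c>0$. For $x$ in this interval and $z_p\le y\le x$, integrating (7) gives
$$\Phi(x,y)\ge\Phi(\max\{x_p,y\},y)\ge\Phi(y,y),$$
where the last step uses (5) if $y<x_p$. Thus the inequality in (6) holds for $x_p\le x<x^*$ and $0\le y\le x$.

*Step 3: concavity.* Take $x<x^*$ and $\delta$ as in Step 1. By Step 2, the function
$$t\mapsto A(\delta)u(t)-\delta u'(t)-e^{p\delta}(t-\delta)$$
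is nonnegative just to the right of $x$, and it vanishes at $x$. Its derivative at $x$ is therefore nonnegative. In terms of $g=1-u'$, this says $\delta g'\ge D(\delta)+A(\delta)g$ almost everywhere. Since $g(x_p)=0$ and $A(\delta)/\delta$ is locally bounded, Grönwall's inequality gives $g\ge0$. The function $D$ is convex on $[0,\infty)$ with $D(0)=0$, and $\delta\ge d_p$. Hence
$$u''\le-D(d_p)/d_p<0\qquad\text{a.e. on }(x_p,x^*).\tag{8}$$
So $x^*$ is finite and $u$ is concave on $[0,x^*]$. Concavity gives $u'\le u/x$, and therefore $c\ge p(p-1-1/x_p)u$, with a positive coefficient. Thus $c$ cannot vanish before $u$ does, and $x^*=\ell_p$.

*Step 4: conclusion.* For $x_p\le x\le y\le\ell_p$, integrating $\partial_x\Phi\le0$ from $x$ to $y$ gives (6). For $x\le x_p$, it follows from (5) and $u(y)\le y$. The case $x=\ell_p$ follows by continuity.

Now let $x=\mathbb EY$ and $Z=\mathbb Ee^{x-Y}$. Averaging (6) and using Bernoulli's inequality,
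$$\mathbb E\big[e^{p(x-Y)}u(Y)\big]\le\big(1+p(Z-1)\big)u(x)\le Z^pu(x).$$
This is (4). ■

**Lemma A.4** (Comparison)**.** *Let $1<p<2$ and $\ell\le\ell_p$. Suppose $B$ is $p$-excessive on $[0,\ell]$ and $u_p/B\to0$ at $0$. Then $u_p/B$ does not attain a maximum on $(0,\ell)$.*

*Proof.* Otherwise, rescale $B$ so that $B\ge u:=u_p$ on $(0,\ell)$, with equality at some $x$. Suppose first that $x\le x_p$. A supporting line of $B$ at $x$ is then tangent to $u$, so it is the identity function. Hence $B(y)\le y$ for all $y$, which contradicts $u/B\to0$.

Suppose $x>x_p$. Let $z$ attain the minimum in (2), and put $d=x-z$. We have $z>0$, since $z=0$ would give $u'(x)=A(x)u(x)/x>u(x)/x$, contrary to concavity. Let $Y=z$ with probability $\varepsilon$, and $Y=x_\varepsilon:=x+\varepsilon d/(1-\varepsilon)$ otherwise. Then (4) and $B(x_\varepsilon)\ge u(x_\varepsilon)$ give
$$\varepsilon e^{pd}B(z)+(1-\varepsilon)e^{p(x-x_\varepsilon)}u(x_\varepsilon)\le\big(\varepsilon e^d+(1-\varepsilon)e^{x-x_\varepsilon}\big)^pu(x).$$
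The two sides agree at $\varepsilon=0$. Comparing their derivatives there yields
$$e^{pd}B(z)\le A(d)u(x)-d\,u'(x)=e^{pd}z .$$
So $B$ also touches $u$ at $z\in(0,x_p)$, which we have excluded. ■

### A.3 Monotonicity and the Value of $\ell_2$

Let $p<q<2$, and suppose that $\ell_q\ge\ell_p$. Put $\theta=(p-1)/(q-1)<1$ and $B=u_q^\theta$. This function is concave. Since $\mathbb Ew=1$, Jensen's inequality gives
$$\mathbb E[w^pB(Y)]=\mathbb E\big[w\,(w^{q-1}u_q(Y))^\theta\big]\le\big(\mathbb E[w^qu_q(Y)]\big)^\theta\le B(\mathbb EY).$$
At each end of $[0,\ell_p]$, the function $u_p$ vanishes linearly, while $B$ is at least a constant times the distance to that end raised to the power $\theta$. So $u_p/B$ has an interior maximum, contradicting Lemma A.4. Hence $\ell_q<\ell_p$. In particular, $\ell_p\downarrow\ell_2$ as $p\uparrow2$.

Next fix $d=\log4$, and let $f(x)=x-u_p(x)\ge0$. For $p$ near $2$ and $m_p(d)\le x\le\min\{\ell_p,3\}$, we have $0\le x-d\le2\le x_p$. Inequality (6) at $y=x-d$ becomes
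$$d\,f'(x)\ge A(d)f(x)+D(d)\big(x-m_p(d)\big).$$
Integrating,
$$f(x)\ge\frac{d\,D(d)}{A(d)^2}\,(e^t-1-t),\qquad t=\frac{A(d)}d\big(x-m_p(d)\big).$$
At $p=2$ we have $A(d)=7$, $D(d)=9$ and $m_2(d)=\frac53\log4$. For $x=2.85$ this gives $t>2.72$, and the right side exceeds $2.9$. If $\ell_p\ge2.85$ for $p$ close to $2$, we would obtain $u_p(2.85)<0$, which is impossible. Thus $\ell_p<2.85$ for such $p$.

For these $p$, the first identity in (7) gives $|u_p''|\le C(|u_p|+|u_p'|)$ with an absolute constant. By Grönwall's inequality, $|u_p'|$ is bounded on $[0,\ell_p]$ uniformly in $p$. Since $u_p(2)=2$ and $u_p(\ell_p)=0$, we conclude that
$$2<\ell_2<2.85,\qquad\lim_{p\uparrow2}u_p(\ell_2)=0.\tag{9}$$

### A.4 Proof of Theorem 4.1

*Upper bound.* Let $p<2$ and $\ell<\ell_p$. By the intermediate value theorem, there is $\eta\in(0,\ell_p-\ell)$ with $u_p(\eta)=u_p(\eta+\ell)=:\mu$. For $x\in[\eta,\eta+\ell]$, concavity gives
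$$1\le\frac{u_p(x)}\mu\le\min\Big\{\frac x\eta,\ \frac{\ell_p-x}{\ell_p-\ell-\eta}\Big\}\le\frac{\ell_p}{\ell_p-\ell}.$$
On a tree, let $X_t$ and $W_t$ be the value and the accumulated weight at depth $t$. The process $W_t^pu_p(\eta+X_t)$ is a supermartingale, by concavity at neutral nodes and by Lemma A.3 at follower nodes. Hence $\mathbb EW^p\le\ell_p/(\ell_p-\ell)$. Letting $p\uparrow2$ covers $p=2$. Appendix A.1 transfers the bound to games, and (1) with Jensen's inequality transfers it to $\zeta w$.

*Unboundedness.* By (3) with $\gamma$ near $1$, it suffices to show that $\mathbb EW^p$ is unbounded over binary trees of range $\ell_p$. For a given range, let $B_p(x)\ge1$ be the supremum of $\mathbb EW^p$ over binary trees with root value $x$. If $B_p$ is bounded, then it is $p$-excessive. Indeed, joining two nearly optimal trees under a neutral root proves concavity, and joining them under a follower root proves (4).

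Let $p<2$ and take the range $\ell_p$. If $B_p$ were bounded, then $u_p/B_p$ would be continuous and positive in the interior and would tend to zero at both ends. This contradicts Lemma A.4.

Finally, suppose that second moments at range $\ell_2$ are bounded by $K$. Then $1\le B_p\le K$ at that range for all $p<2$. The ratio $u_p/B_p$ tends to zero at $0$ and is at least $1/K$ at $x=1$. By (9), its upper limit at $\ell_2$ is below $1/K$ when $p$ is close to $2$. This again contradicts Lemma A.4. ■

### A.5 Proof of Proposition 4.2

Appendix A.3 proves the monotonicity and the bounds on $\ell_2$, and these give the criterion for $\kappa(\ell)=2$. With $k=p/(p-1)$ we have $\ell_p>x_p\ge k$, so $\kappa(\ell)\le\max\{2,\ell\}$.

For the asymptotics, let $\varepsilon=p-1\to0$. We have
$$\frac1{m_p(d)}=\frac{1-e^{-I(d)}}d,\qquad I(d)=\int_d^{pd}\nu(t)\,dt,\qquad\nu(t)=(\log\chi)'(t)=\frac1{1-e^{-t}}-\frac1t .$$
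The function $\nu$ is increasing, because $\chi$ is a moment generating function. Uniformly over $d\ge\varepsilon^{-1/4}$,
$$I(d)=\varepsilon d-\log p+\log\frac{1-e^{-pd}}{1-e^{-d}}=\varepsilon d-\varepsilon+O(\varepsilon^2).$$
Taking $d=\sqrt{2/\varepsilon}$ gives $x_p\le1/\varepsilon+\sqrt{2/\varepsilon}+O(1)$.

For $0<d\le\varepsilon^{-1/4}$, we have $1/m_p(d)\le\varepsilon\nu(2\varepsilon^{-1/4})\le\varepsilon(1-\varepsilon^{1/4}/3)$. Then $m_p(d)$ exceeds the upper bound just found, so $d_p>\varepsilon^{-1/4}$.

Hence $I(d_p)\le\varepsilon d_p-\sigma$, where $\sigma=\varepsilon-C\varepsilon^2$. Let $y_*>0$ solve $y_*-\log(1+y_*)=\sigma$, so that $y_*\ge\sqrt{2\sigma}$. The tangent at $y_*$ to the concave function $1-e^{\sigma-y}$ is $y/(1+y_*)$. Evaluating at $y=\varepsilon d_p$,
$$x_p\ge(1+y_*)/\varepsilon\ge1/\varepsilon+\sqrt{2/\varepsilon}-O(1).$$

Finally, $D(d_p)/d_p=(e^{pd_p}-1)/x_p$ exceeds $2(x_p+1)$ for small $\varepsilon$. By (8), $u_p$ then vanishes before $x_p+1$. Since $1/\varepsilon=k-1$, we obtain $\ell_p=k+\sqrt{2k}+O(1)$. Inverting this relation gives the claim. ■

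## B OFF-POLICY ESTIMATION DETAILS

In B.1–B.3, $k$ is admissible and $p=k/(k-1)$.

**Lemma B.1.** *There are $q>p$ and $C$, depending only on $\ell$ and $k$, such that $\|W\|_q\le C$ in every tree and every game.*

*Proof.* If $k>\kappa(\ell)$, apply Theorem 4.1 to the conjugate exponent of some $k'\in(\kappa(\ell),k)$.

If $k=2$ and $\ell<\ell_2$, we use Gehring's argument on a tree. Let $K=(1-\ell/\ell_2)^{-1}$ and $W^*=\max_tW_t$. For $y\ge1$, stop when $W_t$ first exceeds $y$. At that time $W_t\le e^\ell y$. Applying the second-moment bound to the remaining subtree gives
$$\mathbb E[W^2;W>y]\le Ke^{2\ell}y^2\Pr(W^*>y).$$
Multiply by $\varepsilon y^{\varepsilon-1}$ and integrate over $y\ge1$. Doob's inequality gives $\mathbb E(W^*)^{2+\varepsilon}\le4\,\mathbb EW^{2+\varepsilon}$, so
$$\mathbb EW^{2+\varepsilon}-K\le2\varepsilon Ke^{2\ell}\,\mathbb EW^{2+\varepsilon}.$$
The choice $\varepsilon=e^{-2\ell}/(4K)$ yields $\mathbb EW^{2+\varepsilon}\le2K$. ■

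We use two inequalities of Burkholder (1966). For $1<q<\infty$, a martingale $M$ with $M_0=0$, and predictable multipliers $|H_t|\le1$,
$$\Big\|\sum_{t\le N}H_t\Delta M_t\Big\|_q\le C_q\|M_N\|_q,\qquad\Big\|\Big(\sum_{t\le N}(\Delta M_t)^2\Big)^{1/2}\Big\|_q\le C_q\|M_N\|_q.\tag{10}$$

### B.1 Proof of Corollary 4.3

Independent centered variables satisfy $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ for $1\le p\le2$ (von Bahr & Esseen, 1965). So the sample mean of any $Y$ has expected absolute error at most $4\|Y\|_p\,n^{-1/k}$. Taking $Y=WG$ proves the first claim.

Let $\Sigma=\sum_{t\le T}\psi(s_t,a_t,b_t)$. Differentiating $J^\alpha=\sum_\omega\mathbb P^\alpha(\omega)G(\omega)$ term by term gives $\mathbb E[WG\Sigma]$. This is valid because $|\Sigma|\le\|\psi\|_\infty(T+1)$ and the law of $T$ does not depend on the parameters.

Under $\mathbb P^\alpha$ and given $T$, the sum $\Sigma$ is a martingale with increments bounded by $\|\psi\|_\infty$. Azuma's inequality and the moments of $T$ give $\|\Sigma\|_{L^m(\mathbb P^\alpha)}\le C_m\|\psi\|_\infty(1-\gamma)^{-1/2}$ for each $m\ge1$. With $m=p(q-1)/(q-p)$, Hölder's inequality gives
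$$\mathbb E|W\Sigma|^p=\mathbb E^\alpha\big[W^{p-1}|\Sigma|^p\big]\le(\mathbb EW^q)^{\frac{p-1}{q-1}}\,\|\Sigma\|_{L^m(\mathbb P^\alpha)}^p .$$
Taking $Y=WG\Sigma$ proves the second claim. ■

### B.2 Proof of Theorem 4.4

Truncate both games as in Appendix A.1. This gives two laws $P_0,P_1$ on the leaves of one tree, with common payoffs and marks. Truncation does not increase $h$, and a bound on total variation passes to the limit by Fatou's lemma. So it suffices to treat $P_0$ and $P_1$. Delete the leaves that are null under both, and pad all paths to a common depth $N$ with neutral nodes.

Let $P_\tau=(1-\tau)P_0+\tau P_1$. Fix a set $E$ of leaves, and let $F(\tau)$ be its probability under the tilt of $P_\tau$. The function $F$ is smooth on $(0,1)$. It is continuous on $[0,1]$, because values and edge weights are bounded, so nodes of vanishing probability have vanishing effect.

Fix $\tau\in(0,1)$. Write $\mathbb E$ and $\widetilde{\mathbb E}$ for expectation under $P_\tau$ and under its tilt. Let $\mathcal F_t$ be generated by the node at depth $t$. Let $\iota_t$ be the indicator that the node at depth $t-1$ is a follower node. Put
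$$S=\frac{P_1-P_0}{P_\tau},\qquad U_t=\widetilde{\mathbb E}[\mathbf 1_E\mid\mathcal F_t].$$

*Step 1: the derivative.* We have $\partial_\tau X_t=\mathbb E[(X-X_t)S\mid\mathcal F_t]$. Among siblings, the tilted probability of a node is proportional to $P_\tau(\text{node})e^{-\iota_tX_t}$. The logarithmic derivative of this expression is
$$\xi_t=\mathbb E\big[(1-\iota_t(X-X_t))S\mid\mathcal F_t\big].$$
Normalizing subtracts $\widetilde{\mathbb E}[\xi_t\mid\mathcal F_{t-1}]$. Therefore
$$F'(\tau)=\sum_t\widetilde{\mathbb E}[\Delta U_t\,\xi_t]=\mathbb E[\phi S],\qquad\phi=\sum_tW_t\,\Delta U_t\,\big(1-\iota_t(X-X_t)\big).$$

*Step 2: a bound on $\phi$.* Let $M_t=\sum_{j\le t}W_j\Delta U_j$. Since $U$ is a martingale under the tilt, $M$ is a martingale under $P_\tau$. Summation by parts gives
$$M_N=W\mathbf 1_E-U_0-\sum_tU_{t-1}\Delta W_t .$$
So $\|M_N\|_q\le C$, by Lemma B.1 and (10). Now write
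$$\phi=\sum_t(1+\iota_tX_{t-1})\Delta M_t-X\sum_t\iota_t\Delta M_t+\sum_t\iota_t\Delta X_t\Delta M_t .$$
The first two terms are bounded in $L^q$ by (10). The third is at most the product of the square functions of $M$ and $(X_t)$. The former is bounded in $L^q$. The latter is bounded in $L^{pq/(q-p)}$, since $0\le X\le\ell$. Hölder's inequality gives $\|\phi\|_p\le C$, uniformly in $\tau$, $E$ and the tree.

*Step 3: integration.* Let $\bar\tau=\min\{\tau,1-\tau\}$, so that $P_\tau\ge\bar\tau(P_0+P_1)$. Since $k\ge2$,
$$\|S\|_k^k\le\bar\tau^{1-k}\sum\frac{(P_1-P_0)^2}{P_0+P_1}\le4\bar\tau^{1-k}h^2(P_0,P_1).$$
Thus $|F'(\tau)|\le C\bar\tau^{-1+1/k}h^{2/k}$. This is integrable on $(0,1)$, so $|F(1)-F(0)|\le Ch^{2/k}$. ■

### B.3 Proof of Corollary 4.5

The empirical model $\widehat{\mathbb P}$ maximizes the likelihood, and we use the standard bracketing argument (Wong & Shen, 1995). Round each of the $N_0$ entries of a model up to a multiple of $1/\Lambda$, where $\Lambda=\lceil6N_0n/(1-\gamma)\rceil$. This produces a measure $\overline{\mathbb P}$ on episodes that dominates the model. There are at most $\mathcal N=(\Lambda+1)^{N_0}$ such measures.

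An episode uses $2(T+1)$ rounded entries, and each rounded row sums to at most $1+N_0/\Lambda$. Put $y=(1+N_0/\Lambda)^2\le1+\frac{1-\gamma}{2n}$. The mass of $\overline{\mathbb P}$ is then at most
$$\mathbb Ey^{T+1}=\frac{(1-\gamma)y}{1-\gamma y}\le1+\frac1n .$$

By Markov's inequality, a fixed $\overline{\mathbb P}$ gives the sample at least its true likelihood with probability at most $\big(\sum\sqrt{\mathbb P\overline{\mathbb P}}\big)^n$. A union bound shows that, with probability at least $1-\delta$, the rounding of $\widehat{\mathbb P}$ satisfies $\sum\sqrt{\mathbb P\overline{\mathbb P}}\ge1-\log(\mathcal N/\delta)/n$. On this event,
$$\big\|\sqrt{\overline{\mathbb P}}-\sqrt{\mathbb P}\big\|_2^2\le\frac{1+2\log(\mathcal N/\delta)}n,\qquad\big\|\sqrt{\overline{\mathbb P}}-\sqrt{\widehat{\mathbb P}}\big\|_2^2\le\frac1n .$$
Hence $h^2(\mathbb P,\widehat{\mathbb P})\le(2+2\log(\mathcal N/\delta))/n$. Theorem 4.4 and $0\le G\le R$ complete the proof. ■

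### B.4 Proof of Theorem 4.6

*Step 1: a difference that nominal values hide.* Fix $x_0\in(0,\ell)$. Take two nodes $s_F$ and $s_N$, the first a follower node and the second neutral. Each leads to payoff $\ell$ with probability $x_0/\ell$, and to payoff $0$ otherwise. Both have nominal value $x_0$. Their expected payoffs under the tilt differ by
$$c_0=x_0-\frac{\ell x_0e^{-\ell}}{x_0e^{-\ell}+\ell-x_0}>0 .$$
Let $s^\star$ be a neutral node with children $s_F$ and $s_N$. In the game of Lemma A.1, changing the transition law at $s^\star$ changes none of the rewards, $\pi_F^*$, $Q_L$ or $\pi_F^\alpha$.

For $k=2$, take $x_0=\ell/2$ and $\gamma=1/2$, and start at $s^\star$. Let it move to $s_F$ with probability $\frac12$ in one game and $\frac12+\frac1{8\sqrt n}$ in the other. The values $J^\alpha$ differ by $\gamma c_0/(8\alpha\sqrt n)$. By Pinsker's inequality, the laws of the data are within total variation $1/4$. Step 4 then applies. In Steps 2 and 3, let $2<k<\kappa(\ell)$ and $p=k/(k-1)$.

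*Step 2: an amplifying block.* Strict monotonicity gives $\ell_p<\ell$. Put $\eta=(\ell-\ell_p)/2$. By Appendix A.4, some binary tree with payoffs in $[\eta,\ell-\eta]$ has $\mathbb EW^p>\ell/\eta$. Let $x_0$ be its root value.

Replace each leaf by a neutral split, with the same mean, between payoff $x_0$ and one of the payoffs $0,\ell$. The branch to $x_0$ has probability at least $\eta/\ell$. Call its endpoint a *return leaf*. Then $\mu:=\mathbb E[W^p;\text{return}]>1$.

Attaching a copy of this tree at every return leaf preserves all values and weights. With $i$ levels of copies, the final return leaves contribute $\mu^i$ to $\mathbb EW^p$. Their weights are products of $i$ factors from a fixed finite set, so they take only polynomially many values in $i$. For large $i$, some set $E$ of final return leaves therefore has a common weight $\bar w$ and a probability $\varrho$ with $\varrho\bar w^p>1$. Since $\varrho\bar w\le1$, we have $\bar w>1$ and $\varrho<1$.

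Call this tree the *block*, and let $m$ be its depth. Fix $\gamma<1$ so close to $1$ that $\varrho(\gamma^m\bar w)^p\ge1$. Equivalently,
$$\gamma^m\varrho\bar w\ge\varrho^{1/k}.\tag{11}$$

*Step 3: the two games.* Let $j$ be the least integer with $n\varrho^j\le1/4$. Chain $j$ blocks, merging the leaves in $E$ of each block into the root of the next. Merge those of the last block into $s^\star$. Let $s^\star$ lead to $s_F$ in one game and to $s_N$ in the other. There are $O(\log n)$ states.

A nominal trajectory ever visits $s^\star$ with probability $\varrho^j$. So the laws of the data are within total variation $1/4$, even if the trajectories are never stopped. By (11), a pessimistic episode reaches $s^\star$ with probability at least $\varrho^{j/k}\ge(\varrho/4n)^{1/k}$. The values $J^\alpha$ thus differ by at least $(\gamma c_0R/\ell)(\varrho/4n)^{1/k}$.

*Step 4: testing.* An estimate whose error is less than half the difference identifies the game. The two error probabilities of any test sum to at least $3/4$, so one of them is at least $3/8$. ■

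## C DETAILS OF THE EXAMPLES

### C.1 Proof of Proposition 5.1

For $p=2$, inequality (5) is (6) for $u(x)=x$ on $[0,2]$. As in Step 4 of Lemma A.3, it follows that $W_t^2X_t$ is a supermartingale. Hence $\mathbb E[(WG)^2]\le R\,\mathbb E[W^2G]\le R\,\mathbb EG$.

For $\ell>2$, choose $x\in(2,\ell)$ and a small $t>0$ with $2t/\tanh t<x$. Let a follower root move to values $x\pm t$ with equal probability, followed by neutral splits into $\{0,\ell\}$. The weights are $1\mp\tanh t$, so
$$\mathbb E[W^2X^2]=\ell\,\big(x+x\tanh^2t-2t\tanh t\big)>\ell x .$$
The strict inequality persists in the game of Lemma A.1 for $\gamma$ near $1$. ■

### C.2 Proof of Proposition 5.2

Use trees in which a follower node has value $x=-\log\mathbb Ee^{-Y}$, so that $w=e^{x-Y}$. The proof of Lemma A.1 applies with $\overline Q$ in place of $Q_L$. The follower inequality $\mathbb E[w^pB(Y)]\le B(x)$ now says that $B^\sharp(y)=y^pB(-\log y)$ is concave.

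Let $\bar x=k-1/k=(2p-1)/(p(p-1))$, and define
$$u(x)=\begin{cases}x,&0\le x\le\bar x,\\ k\,e^{(p-1)(x-\bar x)}-k^{-1}e^{p(x-\bar x)},&x\ge\bar x.\end{cases}$$
This function is $C^1$, and its first positive zero is $\overline\ell_p$. It is concave, since on the second piece $u''=p(p-1)(e^{(p-1)(x-\bar x)}-e^{p(x-\bar x)})\le0$. Moreover,
$$(u^\sharp)''(y)=y^{p-2}\big[p(p-1)u-(2p-1)u'+u''\big](-\log y).$$
This is nonpositive on the first piece and zero on the second. Hence $W_t^pu(\eta+X_t)$ is a supermartingale along an episode, where $X_t$ is now the regularized value and $\eta$ is chosen as in Appendix A.4. The upper bound follows as it does there, using Fatou's lemma at the end of the episode.

Conversely, suppose that the supremum $B\ge1$ of $\mathbb EW^p$ over binary trees of range $\overline\ell_p$, as a function of the root value, is bounded. Joining trees shows that $B$ and $B^\sharp$ are concave. Rescale $B$ so that it lies above $u$ and touches it at an interior point $x$. If $x\le\bar x$, the supporting line of $B$ at $x$ gives $B(0)\le0$. If $x>\bar x$, then $u^\sharp$ is affine on the second piece, and the supporting line of $B^\sharp$ at $e^{-x}$ gives $B(\overline\ell_p)\le0$. Both contradict the positivity of $B$. Inequality (3) transfers the unboundedness to games. ■
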